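\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\Pr}{\mathop{\mathbf{Pr}}\nolimits}
\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\calA}{\mathcal A}
\newcommand{\calD}{\mathcal D}
\newcommand{\calR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Impartial Replicable Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A replicable bandit algorithm pulls the same sequence of arms, with probability $1-\rho$, in two executions that share a random seed. The algorithm of Esfandiari et al.\ pays for this with a factor $K^2/\rho^2$ in its regret, where $K$ is the number of arms. Deb and Banerjee recently reduced the factor to the optimal $K/\rho^2$. We prove that any such improvement forces the seed to favor some arms over identical ones. Call an algorithm $\delta$-impartial if the relative advantage, in number of pulls, that the seed gives to one of two identical arms is at most $\delta$ on average. Without replicability this requirement is free, even for $\delta=0$. With replicability, we show that the optimal factor is $K\kappa/\rho^2$ up to logarithms, where $\kappa=\min\{K,1/\delta\}$. For $\delta\le\log^{-3}K$ we also determine the minimax regret, which is $\wt\Theta((K\kappa)^{3/4}\sqrt T/\rho)$ for long horizons $T$. In particular, the original factor $K^2/\rho^2$ is optimal for algorithms whose seed favors no arm. The lower bounds allow arbitrary adaptivity and use only the final pull counts.
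\end{abstract}

\section{Introduction}

An experiment is repeated in order to separate what is real from what is due to chance. Impagliazzo, Lei, Pitassi and Sorrell \cite{ILPS} made repeatability a property of learning algorithms. Esfandiari, Kalavasis, Karbasi, Krause, Mirrokni and Velegkas \cite{EKKKMV} extended it to bandits, where the algorithm also decides which data to collect. In both definitions the data are drawn afresh, while the random seed is kept. Any arbitrary preference in the seed is therefore repeated along with the findings. This paper determines how much of this preference is unavoidable.

A stochastic multi-armed bandit has $K$ arms. Arm $i$ yields independent rewards from an unknown distribution $\calD_i$ on $[0,1]$, with mean $\mu_i$ and gap $\Delta_i=\max_j\mu_j-\mu_i$. In each of $T$ rounds, an algorithm chooses an arm as a function of its past observations and its seed $\xi$. Let $N_i$ be the total number of pulls of arm $i$, and write
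\[
R_T=\sum_i\Delta_iN_i,\qquad H_\Delta=\sum_{i:\Delta_i>0}1/\Delta_i .
\]
Logarithms are natural, and $\wt O,\wt\Omega,\wt\Theta$ hide powers of $\log(KT/\rho)$.

\begin{definition}[Replicable Bandit Algorithm \cite{EKKKMV}]
An algorithm is $\rho$-replicable if, on every instance, two executions with the same seed and independent rewards pull the same sequence of arms with probability at least $1-\rho$.
\end{definition}

Theorem 4 of \cite{EKKKMV} gives expected regret $\wt O(K^2H_\Delta/\rho^2)$, and that paper asks for the optimal dependence on $K$. Deb and Banerjee \cite{DB} proved that $K^2$ can be replaced by $K$, and that this is optimal up to logarithms.

The two algorithms use the seed differently. The first draws one random threshold per batch and applies it to every arm. The second randomly rounds the whole vector of estimates, which can push one arm up and an identical arm down. Suppose the arms are two equally good treatments. If one receives many more patients because of noisy rewards, the difference averages out over replications. If the seed is the cause, every replication reproduces it. Symmetry on average over the seed does not help, since only one seed is ever used.

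To measure this effect, we compare pull counts by their relative difference, forgiving one pull for rounding:
\[
d(s,t)=\frac{(|s-t|-1)_+}{\max\{s,t,1\}}\in[0,1].
\]

\begin{definition}[Impartial Bandit Algorithm]\label{def:impartial}
Let $\mathrm{bias}_{ij}(\xi)$ be the minimum of $\E[d(X,Y)]$ over all couplings $(X,Y)$ of the law of $N_i$ given $\xi$ and the law of $N_j$ given $\xi$. An algorithm is $\delta$-impartial if $\E_\xi[\mathrm{bias}_{ij}(\xi)]\le\delta$ for every instance and every pair of arms with $\calD_i=\calD_j$.
\end{definition}

This requirement is weak. It concerns one pair at a time, only exact ties, and only final counts. Because it compares laws, it permits any disparity caused by the rewards. We ask:
\begin{center}
\emph{How far can the factor $K^2/\rho^2$ be improved before the seed has to favor some arms?}
\end{center}
Table~\ref{tab} summarizes the answer. For $\delta\le1/K$ the factor can be improved only by logarithms. Beyond that point it falls in inverse proportion to $\delta$, until it reaches the bound of \cite{DB}. Thus every replicable algorithm with factor $K^{2-\alpha}/\rho^2$, for a fixed $\alpha\in(0,1]$, has bias $\wt\Omega(K^{\alpha-1})$.

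\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|l|}
\hline
\multicolumn{4}{|c|}{\texttt{Summary of Results}}\\ \hline
\texttt{Requirement}&\texttt{Regret}$/H_\Delta$&\texttt{Minimax regret}&\texttt{Source}\\ \hline
Impartial only&$1$&$\sqrt{KT}$&Section~\ref{sec:warm1}\\ \hline
Replicable only&$K/\rho^2$&not treated here&\cite{DB}\\ \hline
Both, $1/K\le\delta\le\log^{-3}K$&$K/(\delta\rho^2)$&$(K/\delta)^{3/4}\sqrt T/\rho$&Theorems~\ref{thm:lower}, \ref{thm:upper}\\ \hline
Both, $0\le\delta\le1/K$&$K^2/\rho^2$&$K^{3/2}\sqrt T/\rho$&Theorems~\ref{thm:lower}, \ref{thm:upper}\\ \hline
\end{tabular}
\caption{Optimal worst-case rates, up to logarithmic factors, for large $K$, small $\rho$ and $T\ge K^3/\rho^2$. The theorems also cover shorter horizons, where the minimax regret grows as $T^{2/3}$.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Replicable Bandits.}
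Komiyama, Ito, Yoshida and Koshino \cite{KIYK} separated the factor $K^2/\rho^2$ from the $\log T$ term and proved a two-armed lower bound. The strongest earlier bound on the factor is Theorem 4 of \cite{DB}: for an absolute $c>0$, $\rho\le c$ and $T\ge(K-1)^{5/2}/(c\rho^2)$, every $\rho$-replicable algorithm has regret $\Omega(KH_\Delta/(\rho^2\log K))$ on some instance. Our lower bound shares three devices with that paper. We smooth the indicator of the most likely outcome, bound its sensitivity through the scores of a fixed prefix of rewards, and integrate by parts over instances. Going beyond a factor $K$ requires a new ingredient that accounts for pairs of arms.

\paragraph{Isoperimetry and Symmetry.}
Hopkins et al.\ \cite{HIKLY} connected replicable estimation to tilings of small surface area. A body that tiles $\mathbb R^K$ by integer translations can have surface area $O(\sqrt K)$ \cite{KORW}. Braverman and Minzer \cite{BM} showed that the optimum becomes $\Theta(K/\sqrt{\log K})$ if the body is invariant under permutations of the coordinates. Their work is the closest geometric precedent for ours. Our proof uses their ideas of an energy that decays exponentially in pairwise distances, and of a case analysis over bins with about $\log K$ points. We need an inequality that also tolerates approximate symmetry, handles a highly non-uniform density, and differentiates only along arms that are rarely pulled.

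\paragraph{Fair Bandits.}
Joseph, Kearns, Morgenstern and Roth \cite{JKMR} require that, with high probability, no arm is favored over an equal or better one, simultaneously for all pairs and all rounds. They show that this alone forces $\Omega(K^3)$ rounds of constant regret, even when imposed only on equal arms. Definition~\ref{def:impartial} has no such cost on its own. The cost that we find comes from combining it with replicability.

\section{Impartiality and Replicability}

Throughout, we draw the rewards of each arm in advance, as a sequence that is read in order.

\subsection{Warm-up I: Impartiality Alone Is Free}\label{sec:warm1}

\begin{proposition}\label{prop:suff}
(a) If $\Pr[|N_i-N_j|>1]\le\delta$ whenever $\calD_i=\calD_j$, then the algorithm is $\delta$-impartial.
(b) Suppose that, for every seed, exchanging the reward sequences of two arms exchanges their counts up to an error of one. Then the algorithm is $0$-impartial.
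\end{proposition}
\begin{proof}
For (a), take $(X,Y)=(N_i,N_j)$. For (b), take $X=N_i$, and let $Y$ be the count of $j$ after the exchange. The exchange preserves the law of the rewards when $\calD_i=\calD_j$.
\end{proof}

Standard arm elimination \cite{AO}, played in round-robin order, satisfies (b). Its regret is $\wt O(\min\{H_\Delta,\sqrt{KT}\})$. Algorithm 2 of \cite{EKKKMV} also satisfies (b), provided its last batch is shared evenly among the surviving arms instead of being given to the smallest index. So the factor $K^2/\rho^2$ is attained with no bias.

\subsection{Warm-up II: Where the Trade-off Comes From}

This subsection gives intuition only. Suppose the means are spread evenly over an interval of constant length. We pull each arm $n$ times and wish to drop the worse half.

A common random threshold falls between the two executions' estimates of a given arm with probability about $1/\sqrt n$. Summing over arms suggests $n\approx K^2/\rho^2$.

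Now replace the threshold by a randomly placed band of width $\delta\ge1/K$, inside which the seed may decide freely. A given identical pair lands in the band with probability $O(\delta)$. The band holds about $\delta K$ arms, and each estimate fluctuates by a $1/(\delta\sqrt n)$ fraction of its width. If these arms are decided jointly, the fluctuations add in Euclidean norm. The executions then disagree with probability about $\sqrt{\delta K}/(\delta\sqrt n)$, which suggests $n\approx K/(\delta\rho^2)$.

A lower bound must exclude many other strategies. An algorithm could look for a sparse place to cut, keep only a few top arms, or measure the arms it keeps with very high precision.

\section{The Lower Bound}

For $1\le k\le K$ define
\[
\calR(k)=\min\Big\{\Big(\frac{Kk^2}{\rho^2}\Big)^{1/3}T^{2/3},\ \frac{(Kk)^{3/4}\sqrt T}{\rho}\Big\}.
\]
At $T=Kk^2/\rho^2$ this equals $T$. The second term is the minimum exactly when $T\ge K^{5/2}k^{1/2}/\rho^2$. Recall that $\kappa=\min\{K,1/\delta\}$, with $1/0=\infty$.

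\begin{theorem}\label{thm:lower}
There are absolute constants $c,K_0>0$ such that the following holds. Let $K\ge K_0$, $\rho\in(0,1/10]$, $\delta\in[0,\log^{-3}K]$ and $T\ge K\kappa^2/\rho^2$. Put $\kappa_0=\min\{K,1/(\delta\log K)\}$. Every $\rho$-replicable, $\delta$-impartial algorithm has a Bernoulli instance with a unique best arm on which
\[
\E[R_T]\ge c\,\frac{\calR(\kappa_0)}{\sqrt{\log K}} .
\]
If $T\ge K^3/\rho^2$, then on the same instance
\[
\E[R_T]\ge c\,\frac{K\kappa_0}{\rho^2\log^2K}\,H_\Delta .
\]
\end{theorem}

Note that $\kappa/\log K\le\kappa_0\le\kappa$. For $\delta>\log^{-3}K$, the bound $\wt\Omega(K\kappa H_\Delta/\rho^2)$ follows from \cite{DB}, so the gap-dependent trade-off is covered for every $\delta$. Read in the other direction, the theorem applies to all replicable algorithms.

\begin{corollary}
Let $K\ge K_0$, $\rho\le1/10$ and $T\ge K^3/\rho^2$. Suppose a $\rho$-replicable algorithm has expected regret at most $GH_\Delta/\rho^2$ on all instances with a unique best arm, where $G<cK^2/\log^2K$. If it is $\delta$-impartial, then $\delta\ge\min\{1,cK/G\}/\log^3K$.
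\end{corollary}
\begin{proof}
If $\delta\le\log^{-3}K$, then $G\ge cK\kappa_0/\log^2K$. This forces $\kappa_0<K$, so $\kappa_0=1/(\delta\log K)$. Solve for $\delta$.
\end{proof}

In particular, every algorithm with the optimal factor $\wt O(K/\rho^2)$ has bias at least $1/\mathrm{polylog}(T)$ on some instance.

The proof of Theorem~\ref{thm:lower} is in Appendix~\ref{app:lower}. We now describe the hard instances and the main lemma. Fix an integer $\ell\ge3$. Give the arms independent \emph{depths} $x_1,\dots,x_K\in[0,\ell]$ with density
\[
f(t)=\frac\lambda K\,e^{2t},\qquad\text{where }\lambda=\frac{2K}{e^{2\ell}-1}.
\]
For a scale $\eta>0$, let arm $i$ be Bernoulli with mean
\begin{equation}\label{eq:means}
\mu_i=3/4-\min\{\eta e^{x_i},1/2\}.
\end{equation}
The number of nearly optimal arms is of order $\lambda$. A short window at depth $t$ holds a number of arms proportional to $e^{2t}$, and spans a range of means at most proportional to $e^t$. By the count in the warm-up, no depth is a cheaper place to cut than the top.

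Say that a set $S\subseteq[K]$ \emph{splits} $x$ if $|S|\le3K/4$ and $x_j\le2$ for some $j\in S$. To have low regret, an algorithm needs its set of frequently pulled arms to split $x$. For a function $F$ on $[0,\ell]^K$, write
\[
|\nabla F(x)|_S=\Big(\sum_{i\notin S}e^{-2x_i}(\partial_iF(x))^2\Big)^{1/2}.
\]
Only coordinates outside $S$ appear, since the algorithm may know the other means almost exactly.

\begin{lemma}[Cost of a Split]\label{lem:split}
There is an absolute constant $C_1$ such that the following holds for all sufficiently large $K$ and all integers $\ell\ge3$ with $\lambda\ge\log^{3/2}K$. Let $(F_S)_{S\subseteq[K]}$ be a random family of nonnegative Lipschitz functions on $[0,\ell]^K$ with $\sum_SF_S\le1$. Suppose that
\begin{enumerate}
\item[(i)] $\E\sum_S|\nabla F_S(x)|_S\le a$ for almost every $x$;
\item[(ii)] $\E\sum_{S:\,i\notin S,\,j\in S}F_S(x)\le b$ for all $i\ne j$ and all $x$ with $x_i=x_j$.
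\end{enumerate}
Then, for $x\sim f^{\otimes K}$ independent of the family,
\[
\E\sum_{S\text{ splits }x}F_S(x)\le C_1\Big(\frac{a\sqrt{\log K}}{\lambda}+b\lambda\ell\Big)+\frac1{20}.
\]
\end{lemma}

In the application, $F_S$ is a smoothed indicator of the instances on which a given seed leads to $S$. Replicability gives (i), and impartiality gives (ii). The proof, in Appendix~\ref{app:split}, builds a vector field that moves the arms outside $S$ toward nearby arms in $S$. Its divergence is large wherever $S$ splits $x$. The resulting flow must leave through the boundary of the region where $S$ is chosen, which (i) limits, or through a tie $x_i=x_j$, which (ii) limits.

We also need some routine properties of the depths, proved in Appendix~\ref{app:typical}.

\begin{lemma}[Typical Depths]\label{lem:typical}
For $K$ and $\ell$ as in Lemma~\ref{lem:split}, the following hold together with probability at least $0.9$. The depths are distinct, and their minimum $x_*$ is at most $1$. At least $K/2$ depths are at least $\ell-1$. Finally, for an absolute constant $C$,
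\[
\sum_{i:x_i>x_*}(e^{x_i}-e^{x_*})^{-1}\le C\sqrt{K\lambda}\,\log K .
\]
\end{lemma}

\section{A Matching Algorithm}

Algorithm~\ref{alg} modifies the batched elimination of \cite{EKKKMV}. It uses the following standard tool.

\begin{proposition}[Correlated Sampling \cite{KT,Hol}]\label{prop:cs}
For every finite set $\Omega$ there are a random variable $\zeta$ and a map $\mathrm{CS}$ such that, for all distributions $P,Q$ on $\Omega$, we have $\mathrm{CS}(P,\zeta)\sim P$ and $\Pr[\mathrm{CS}(P,\zeta)\ne\mathrm{CS}(Q,\zeta)]\le2\,\mathrm{TV}(P,Q)$.
\end{proposition}

Set
\[
B=\lceil\log_2T\rceil,\qquad\gamma=\frac{\rho}{100B^{3/2}\sqrt{K\kappa}},\qquad\beta=\frac{8\log T}{\gamma^2},\qquad
w=\begin{cases}\delta/(4B)&\text{if }\delta>1/K,\\0&\text{otherwise.}\end{cases}
\]
Let $\alpha(t)$ equal $0$ for $t\le0$ and $\pi/2$ for $t>w$, with linear interpolation in between. The routine $\texttt{Estimate}(h)$ pulls every arm of the active set $\calA$ exactly $\lceil\beta/h^2\rceil$ times, in round-robin order. From these rewards alone it computes empirical means $\wh\mu_i$ and gaps $\wh\Delta_i=\max_{j\in\calA}\wh\mu_j-\wh\mu_i$.

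\begin{algorithm}[ht]
\caption{Impartial Replicable Elimination (Theorem~\ref{thm:upper})}\label{alg}
\begin{algorithmic}[1]
\State \texttt{Input:} $T,K,\rho,\delta$ and a target accuracy $\eps\in[0,1]$
\State Every random draw uses a fresh part of the seed, and the run stops after $T$ pulls
\State $\calA\gets[K]$,\quad $h\gets1/2$,\quad $\bar\eps\gets\eps\sqrt{K/\kappa}$
\While{$h\ge\bar\eps$}\Comment{elimination batches}
\State Run $\texttt{Estimate}(h)$, and draw $z\sim\mathrm{Uni}[1,2]$ and $\zeta$
\State $P\gets$ the law of a set containing each $i\in\calA$ independently with probability $\cos^2\alpha(\wh\Delta_i/h-z)$
\State $\calA\gets\mathrm{CS}(P,\zeta)$,\quad $h\gets h/2$
\EndWhile
\State Run $\texttt{Estimate}(\bar\eps)$\Comment{selection batch}
\State Draw $z\sim\mathrm{Uni}[1,2]$ and priorities $U_1,\dots,U_K\sim\mathrm{Uni}[0,1]$
\State $\calA\gets\{i\in\calA:\wh\Delta_i\le z\eps\}$\label{line:cut}
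\If{$\min_{i\in\calA}U_i<w$} keep only the arm of $\calA$ with the smallest priority\EndIf
\State Pull the arms of $\calA$ in round-robin order until the end
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $K\ge2$, $\rho\in(0,1/10]$, $\delta\in[0,1]$ and $T\ge K\kappa^2/\rho^2$. Algorithm~\ref{alg} is $\rho$-replicable and $\delta$-impartial. For an absolute constant $C$, it satisfies
\[
\E[R_T]\le C\,\frac{K\kappa\log^4T}{\rho^2}\,H_\Delta\quad\text{if }\eps=0,
\qquad
\E[R_T]\le C\,\calR(\kappa)\log^4T\quad\text{if }\eps=\calR(\kappa)/T.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The elimination batches implement the band from the warm-up. The use of Hellinger distance and trigonometric weights to add fluctuations in Euclidean norm comes from \cite{Raz,KORW}.

The selection batch reaches an accuracy that is finer by a factor $\sqrt{K/\kappa}$ than elimination would reach with the same samples. It can do so because it need not retain the best arm. If few arms pass its threshold, then few can cause a disagreement. If many pass, then one of them is likely to have priority below $w$, and we choose it by min-wise hashing \cite{Bro}. This favors one arm, but any given arm is favored with probability at most $w$.

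\section{Conclusion and Future Directions}

The factors $K^2/\rho^2$ of \cite{EKKKMV} and $K/\rho^2$ of \cite{DB} are the endpoints of one trade-off between regret and the bias of the seed. We have determined this trade-off up to logarithms, and the exact logarithmic factors remain open. Our minimax lower bound does not cover $\delta>\log^{-3}K$. For $\delta>1/K$, our algorithm performs correlated sampling over subsets of arms, and we make no claim about its running time. It would also be interesting to find the analogous trade-off for linear bandits, where the choice of a core set can already favor one arm over another.

\begin{thebibliography}{99}
\bibitem{AO} P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. \emph{Periodica Mathematica Hungarica}, 61, 2010.
\bibitem{BM} M. Braverman and D. Minzer. Optimal tiling of the Euclidean space using symmetric bodies. arXiv:2011.04071.
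\bibitem{Bro} A. Broder. On the resemblance and containment of documents. \emph{Compression and Complexity of Sequences}, 1997.
\bibitem{DB} R. Deb and A. Banerjee. The cost of replicability in stochastic bandits. arXiv:2612.00944.
\bibitem{EKKKMV} H. Esfandiari, A. Kalavasis, A. Karbasi, A. Krause, V. Mirrokni and G. Velegkas. Replicable bandits. \emph{ICLR}, 2023. arXiv:2210.01898.
\bibitem{Hol} T. Holenstein. Parallel repetition: Simplifications and the no-signaling case. \emph{STOC}, 2007.
\bibitem{HIKLY} M. Hopkins, R. Impagliazzo, D. Kane, S. Liu and C. Ye. Replicability in high dimensional statistics. \emph{FOCS}, 2024.
\bibitem{ILPS} R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem{JKMR} M. Joseph, M. Kearns, J. Morgenstern and A. Roth. Fairness in learning: Classic and contextual bandits. \emph{NIPS}, 2016. arXiv:1605.07139.
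\bibitem{KORW} G. Kindler, R. O'Donnell, A. Rao and A. Wigderson. Spherical cubes and rounding in high dimensions. \emph{FOCS}, 2008.
\bibitem{KT} J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships. \emph{Journal of the ACM}, 49, 2002.
\bibitem{KIYK} J. Komiyama, S. Ito, Y. Yoshida and S. Koshino. Replicability is asymptotically free in multi-armed bandits. arXiv:2402.07391.
\bibitem{Raz} R. Raz. A counterexample to strong parallel repetition. \emph{FOCS}, 2008.
\end{thebibliography}

\appendix

\section{The Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Parameters.}
We choose three absolute constants in order: a large integer $\ell_0\ge3$, a small $c_0\le1/20$, and a large $K_0$. Set
\[
\ell=\Big\lceil\tfrac12\log\frac K{\kappa_0}\Big\rceil+\ell_0,\qquad
\eta=\frac{c_0\calR(\kappa_0)}{T\sqrt{\log K}},\qquad
\Gamma=\min\{\eta e^\ell,1/2\},\qquad
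n=\frac{\eta T}{K\Gamma}.
\]
Then
\begin{equation}\label{eq:lambda}
2e^{-2\ell_0-2}\kappa_0\le\lambda\le3e^{-2\ell_0}\kappa_0 .
\end{equation}
Since $\kappa_0\ge\log^2K$, for large $K$ we have $\lambda\ge\log^{3/2}K$ and $\ell\le\log K$. Since $T\ge K\kappa_0^2/\rho^2$, we have $K\kappa_0^2\le\calR(\kappa_0)\le T$. Consequently
\begin{equation}\label{eq:basic}
\eta\le1/20,\qquad\Gamma\ge10\eta,\qquad Kn\le T/10,\qquad n\ge c_0\kappa_0^2/\sqrt{\log K}\ge1 .
\end{equation}
Moreover, $\eta^2n=(T/K)\max\{2\eta^3,\eta^2e^{-\ell}\}$. Bound the first entry using the first term of $\calR$. Bound the second using the second term of $\calR$ and $e^{-\ell}\le\sqrt{\kappa_0/K}$. Both bounds are at most $c_0^2\kappa_0^2/(\rho^2\log K)$, so
\begin{equation}\label{eq:info}
\rho\eta\sqrt{n\log K}\le c_0\kappa_0 .
\end{equation}

\paragraph{The Frequently Pulled Arms.}
Draw $\tau\sim\mathrm{Uni}[n,2n]$ independently of everything else, and put $\wh S=\{i:N_i>\tau\}$. On the instance \eqref{eq:means} with depths $x$, let
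\[
p_S(x)=\Pr[\wh S=S\mid\xi,\tau].
\]
Given $(\xi,\tau)$, two executions produce different sets with probability $\sum_Sp_S(1-p_S)$. Replicability therefore gives
\begin{equation}\label{eq:rep}
\E_{\xi,\tau}\sum_Sp_S(x)(1-p_S(x))\le\rho\qquad\text{for every }x.
\end{equation}
Let $\Phi(p)=\min\{1,(4p-2)_+\}$ and $F_S=\Phi(p_S)$. Each $p_S$ is a polynomial in the means, so $F_S$ is Lipschitz in $x$. At most one $F_S(x)$ is nonzero, so $\sum_SF_S\le1$. Directly from the definition,
\begin{equation}\label{eq:Phi}
p\le\Phi(p)+4p(1-p),\qquad 0\le\Phi'(p)\le22\,p(1-p),
\end{equation}
where the second bound also holds for the one-sided derivatives at the two corners.

\paragraph{Replicability Gives Condition (i).}
Fix $\xi$, $\tau$ and $S$. The event $\{\wh S=S\}$ fails as soon as an arm outside $S$ is pulled for the $(\lfloor\tau\rfloor+1)$-st time. It is therefore determined by the rewards of the arms in $S$ and the first $\lfloor\tau\rfloor$ rewards $r_{i,t}$ of each arm $i\notin S$. For a unit vector $v$ supported outside $S$, differentiating the likelihood of these rewards gives
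\[
\sum_{i\notin S}v_i\frac{\partial p_S}{\partial\mu_i}=\E\big[\mathbf 1\{\wh S=S\}Z\big],\qquad
Z=\sum_{i\notin S}v_i\sum_{t\le\tau}\frac{r_{i,t}-\mu_i}{\mu_i(1-\mu_i)} .
\]
All means lie in $[1/4,3/4]$, so $Z$ has mean zero and variance at most $32n/3$. An indicator has variance at most $1/4$. By Cauchy--Schwarz, the derivative is at most $2\sqrt n$ in absolute value.

Since $|d\mu_i/dx_i|\le\eta e^{x_i}$, \eqref{eq:Phi} yields $|\nabla F_S|_S\le44\eta\sqrt n\,p_S(1-p_S)$ almost everywhere. By \eqref{eq:rep}, condition (i) of Lemma~\ref{lem:split} holds with
\[
a=44\rho\eta\sqrt n .
\]

\paragraph{Impartiality Gives Condition (ii).}
For all integers $s,t\ge0$,
\begin{equation}\label{eq:cross}
\Pr_\tau[s\le\tau<t]\le4d(s,t)+1/n .
\end{equation}
Indeed, we may assume $s<t$ and $s\le2n$. If $t\le4n$, the probability is at most $(t-s)/n\le4d(s,t)+1/n$. If $t>4n$, then $d(s,t)=1-(s+1)/t\ge1/4$.

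Now let $x_i=x_j$, so that $\calD_i=\calD_j$. Fix $\xi$, and let $(X,Y)$ be a coupling that attains $\mathrm{bias}_{ij}(\xi)$, independent of $\tau$. Fix $\tau$, and suppose $F_S(x)>0$ for some $S$ with $i\notin S$ and $j\in S$. The events $X\le\tau$ and $Y>\tau$ each have probability at least $p_S(x)$. They hold together with probability at least $2p_S(x)-1\ge F_S(x)/2$. There is at most one such $S$. Averaging over $\tau$ by \eqref{eq:cross}, and then over $\xi$, gives condition (ii) with
\[
b=8\delta+2/n .
\]

\paragraph{A Split Is Unlikely.}
By \eqref{eq:lambda}, \eqref{eq:basic}, \eqref{eq:info} and $\delta\kappa_0\log K\le1$,
\[
\frac{a\sqrt{\log K}}\lambda+b\lambda\ell\le22c_0e^{2\ell_0+2}+24e^{-2\ell_0}+\frac{2\log^{3/2}K}{c_0\kappa_0}.
\]
Choose $\ell_0$, then $c_0$, then $K_0$, so that the right side is at most $1/(20C_1)$. For $x\sim f^{\otimes K}$, Lemma~\ref{lem:split}, \eqref{eq:Phi} and \eqref{eq:rep} now give
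\[
\Pr[\wh S\text{ splits }x]=\E\sum_{S\text{ splits }x}p_S(x)\le\frac1{10}+4\rho\le\frac12 .
\]
With probability at least $0.4$, the depths satisfy the conclusions of Lemma~\ref{lem:typical} and $\wh S$ does not split them. We may therefore fix one $x$ that satisfies those conclusions and on which $\wh S$ fails to split with probability at least $0.4$. This instance has a unique best arm, whose mean is at least $3/4-\eta e$.

\paragraph{The Regret.}
Note that $\eta e^2<1/2$. A failure to split happens in one of two ways.

First, suppose $|\wh S|>3K/4$. Then at least $K/4$ arms of depth at least $\ell-1$ are pulled more than $n$ times each. Each has gap at least
\[
\min\{\eta e^{\ell-1},1/2\}-\eta e\ge(1-1/e)\min\{\eta e^{\ell-1},1/2\}\ge\Gamma/5 .
\]
Hence $R_T\ge Kn\Gamma/20=\eta T/20$.

Second, suppose $\wh S$ has no arm of depth at most $2$. Those arms then receive at most $2nK\le T/5$ pulls in total. Every other arm has gap at least $\eta(e^2-e)\ge4\eta$, so $R_T\ge3\eta T$.

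It follows that $\E[R_T]\ge\eta T/50$, which is the first claim.

Finally, let $T\ge K^3/\rho^2$. Then $\calR(\kappa_0)$ equals its second term, so $\eta^2T=c_0^2(K\kappa_0)^{3/2}/(\rho^2\log K)$. Also $\eta e^\ell\le c_0e^{\ell_0+1}/\sqrt{\log K}\le1/2$ for large $K$, so $\Delta_i=\eta(e^{x_i}-e^{x_*})$ for every arm. Lemma~\ref{lem:typical} gives $H_\Delta\le C\sqrt{K\kappa_0}\log K/\eta$. Therefore
\[
\frac{\E[R_T]}{H_\Delta}\ge\frac{\eta^2T}{50C\sqrt{K\kappa_0}\log K}=\frac{c_0^2}{50C}\cdot\frac{K\kappa_0}{\rho^2\log^2K},
\]
which is the second claim.\qed

\section{The Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $\gamma'=\gamma\sqrt{K/\kappa}=\rho/(100B^{3/2}\kappa)$, so that $\gamma\le\gamma'$ and $\gamma\bar\eps=\gamma'\eps$. The $r$-th elimination batch takes at least $4^r$ rounds, so at most $B$ batches are completed. The active set is never empty, since an empirically best arm passes every threshold.

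\paragraph{Accuracy.}
Call a completed run of $\texttt{Estimate}(h)$ \emph{accurate} if $|\wh\mu_i-\mu_i|\le\gamma h/2$ for all active $i$. By Hoeffding's inequality, all completed batches are accurate except with probability $2KBT^{-4}\le1/T$.

Suppose the batches so far are accurate. An active optimal arm has $\wh\Delta_i\le\gamma h<zh$, so it survives every elimination batch. Hence
\begin{equation}\label{eq:acc}
|\wh\Delta_i-\Delta_i|\le\gamma h\qquad\text{for all active }i.
\end{equation}
A survivor of an elimination batch has gap at most $(2+w+\gamma)h\le3h$. Every arm pulled during a call $\texttt{Estimate}(h)$, including the call with $h=\bar\eps$, therefore has gap at most $\min\{1,6h\}$. A survivor of the selection batch has gap at most $(2+\gamma')\eps\le3\eps$.

\paragraph{Replicability.}
Consider a batch that two executions enter at the same time with the same active set. Suppose both are accurate up to and including this batch, and condition on their estimates. The part of the seed used in this batch is still fresh.

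\emph{Elimination.} Let $t_i,t_i'$ be the two values of $\wh\Delta_i/h$, so $|t_i-t_i'|\le2\gamma$. If $w=0$, then $\kappa=K$, and the decisions differ only if $z$ separates some $t_i$ from $t_i'$. This has probability at most $2K\gamma\le\rho/(7B)$.

If $w>0$, put $\alpha_i=\alpha(t_i-z)$ and $\alpha_i'=\alpha(t_i'-z)$. The two product laws $P,P'$ have affinity $\sum_V\sqrt{P(V)P'(V)}=\prod_i\cos(\alpha_i-\alpha_i')$. Thus
\[
\mathrm{TV}(P,P')^2\le1-\prod_i\cos^2(\alpha_i-\alpha_i')\le\sum_i(\alpha_i-\alpha_i')^2 .
\]
The function $\alpha$ has slope $\pi/(2w)$ on an interval of length $w$ and is constant elsewhere. By Cauchy--Schwarz and Fubini,
\[
\E_z(\alpha_i-\alpha_i')^2\le(t_i-t_i')^2\cdot\frac{\pi^2}{4w}\le\frac{\pi^2\gamma^2}w .
\]
By Proposition~\ref{prop:cs} and Jensen's inequality, the decisions differ with probability at most $2\pi\gamma\sqrt{K/w}=4\pi\rho/(100B)\le\rho/(7B)$.

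\emph{Selection.} Number the active arms in order of increasing true gap. Call $k\ge2$ \emph{critical} if $\min_{j<k}U_j\ge w$ or $U_k<\min_{j<k}U_j$. These events have probabilities $(1-w)^{k-1}$ and $1/k$. So the expected number of critical arms is at most $\min\{K,1/w\}+\log K\le5B\kappa$.

Let $V^\pm$ be the set of active arms with $\Delta_i\le(z\pm\gamma')\eps$. Both are nonempty prefixes of the order. By \eqref{eq:acc}, the set computed in line~\ref{line:cut} lies between $V^-$ and $V^+$ in both executions.

Suppose $V^+\setminus V^-$ has no critical arm. Then either $V^+=V^-$, or the smallest priority in $V^+$ is below $w$ and belongs to an arm of $V^-$. In both cases the executions agree. Each arm lies in $V^+\setminus V^-$ with probability at most $2\gamma'$, independently of the priorities. So the decisions differ with probability at most $10B\kappa\gamma'\le\rho/10$.

The active sets determine the sequence of pulls. The total probability of disagreement is at most $2/T+\rho/7+\rho/10\le\rho$.

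\paragraph{Impartiality.}
If $w=0$, every decision compares all arms with one threshold, and Proposition~\ref{prop:suff}(b) applies.

Let $w>0$, so that $\kappa=1/\delta$, and let $\calD_i=\calD_j$. Suppose both arms are active and all batches so far are accurate. An elimination batch can keep exactly one of them only if $\min\{t_i,t_j\}-w\le z\le\max\{t_i,t_j\}$. This has probability at most $w+2\gamma$. The selection batch can do so only if $z\eps$ separates their estimated gaps or $\min\{U_i,U_j\}<w$. This has probability at most $2\gamma'+2w$.

Arms that are never separated have counts within one of each other. Hence
\[
\Pr[|N_i-N_j|>1]\le B(2w+2\gamma')+1/T\le\delta/2+\delta/50+\delta/100,
\]
and Proposition~\ref{prop:suff}(a) applies.

\paragraph{Regret.}
Inaccurate runs contribute at most $\max_i\Delta_i\le\min\{1,H_\Delta\}$ to the expected regret. Consider an accurate run, and note that $\beta=O(K\kappa\log^4T/\rho^2)$.

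If $\eps=0$, every batch is an elimination batch. A suboptimal arm $i$ is pulled only while $h\ge\Delta_i/6$, hence $O(\beta/\Delta_i^2)$ times. This proves the first bound.

Let $\eps=\calR(\kappa)/T$, which is at most $1$. Elimination batches occur only if $\bar\eps\le1/2$, and they cost $O(K\beta/\bar\eps)$ in total. Since $\bar\eps^2\le K\le\beta$, the selection batch costs $O(K\beta\min\{1,\bar\eps\}/\bar\eps^2)$. The remaining rounds cost at most $3\eps T$. Altogether,
\[
R_T\le3\eps T+O(\log^4T)\cdot\min\Big\{\frac{K\kappa^2}{\rho^2\eps^2},\ \frac{(K\kappa)^{3/2}}{\rho^2\eps}\Big\}.
\]
If $\calR(\kappa)$ equals its first term, the first entry of this minimum equals $\eps T$. Otherwise the second entry does. This proves the second bound.\qed

\section{Deferred Lemmata}

Here $c$ and $C$ denote positive absolute constants that may change from line to line. Under the hypotheses of both lemmata, $\lambda\le K$ and $e^{2\ell}=1+2K/\lambda\le K$.

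\subsection{The Proof of Lemma~\ref{lem:split}}\label{app:split}

\paragraph{Bins.}
Let $M=\lfloor\lambda/(40\log K)\rfloor$ and $m=\lambda/M$. Both tend to infinity with $K$, uniformly in $\ell$. We may assume $M\ge4$ and $40\log K\le m\le80\log K$.

Divide $[0,\ell]$ into $M\ell\le K$ bins of length $1/M$. Let $\nu_I\ge m$ be the expected number of depths in bin $I$. For every $t$ in the closure of $I$,
\begin{equation}\label{eq:bins}
\tfrac12me^{2t}\le\nu_I\le2me^{2t}.
\end{equation}
Call $x$ \emph{regular} if every bin $I$ holds between $\nu_I/2$ and $2\nu_I$ depths. By Chernoff's bound, $x$ is irregular with probability at most $2Ke^{-m/8}\le K^{-3}$.

\paragraph{The Vector Field.}
For $y\in[0,\ell]$ and $t\in(0,\ell)$, define
\[
\Psi(y,t)=e^{-4t-M\ell}\cosh\big(M\min\{y,t\}\big)\cosh\big(M(\ell-\max\{y,t\})\big).
\]
Since $e^s/2\le\cosh s\le e^s$ for $s\ge0$,
\begin{equation}\label{eq:kernel}
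\tfrac14e^{-4t-M|y-t|}\le\Psi(y,t)\le e^{-4t-M|y-t|}.
\end{equation}
For $y\ne t$ we have $\partial_y^2\Psi=M^2\Psi$ and $|\partial_y\Psi|\le M\Psi$. The derivative $\partial_y\Psi$ vanishes at $y=0$ and $y=\ell$. At $y=t$ it jumps down by at most $2Me^{-4t}$.

Fix $S$ with $|S|\le3K/4$, and let $L=[K]\setminus S$. We ignore the null set on which depths coincide or lie at endpoints of bins. Put
\[
q(y)=\sum_{j\in S}\Psi(y,x_j),\qquad Q=\sum_{i\in L}q(x_i),\qquad\theta=\frac Q{m+Q},\qquad u_i=\frac{q'(x_i)}{m+Q}\quad(i\in L).
\]
Thus $u$ is the gradient of $\log(m+Q)$ in the coordinates of $L$. Write $\|u\|^2=\sum_{i\in L}e^{2x_i}u_i^2$. Since $f'=2f$, the divergence of $u$ with respect to $f^{\otimes K}$ is
\[
W_S=\sum_{i\in L}(\partial_iu_i+2u_i)=M^2\theta-\sum_{i\in L}u_i^2+2\sum_{i\in L}u_i .
\]
From $\sum_i|u_i|\le M\theta$ and $\theta\le1$ we obtain, for regular and irregular $x$ alike,
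\begin{equation}\label{eq:crude}
W_S\ge M^2\theta-\sum_{i\in L}u_i^2-2M\ge-2M,\qquad\|u\|\le M\sqrt K .
\end{equation}

\paragraph{No Arm Dominates the Energy.}
We claim that, for regular $x$,
\begin{equation}\label{eq:spread}
me^{2y}q(y)\le CQ\qquad\text{for all }y\in[0,\ell].
\end{equation}
Call $I$ an \emph{$L$-bin} if it holds at least $\nu_I/4$ arms of $L$. At least one $L$-bin exists, since $|L|\ge K/4$ and $\sum_I\nu_I=K$.

Suppose first that every bin is an $L$-bin. By \eqref{eq:bins}, the bin containing $y$ holds at least $me^{2y}/8$ arms of $L$. Each has $q(x_i)\ge q(y)/e$, because $|q'|\le Mq$. This gives \eqref{eq:spread}.

Otherwise, some $L$-bin shares an endpoint $t$ with a bin that is not an $L$-bin. The first holds at least $me^{2t}/8$ arms of $L$. By regularity, the second holds at least $me^{2t}/8$ arms of $S$. By \eqref{eq:kernel}, each such pair contributes at least $e^{-4t-3}/4$ to $Q$, so $Q\ge cm^2$. On the other hand, since $M\ge4$,
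\[
e^{2y}q(y)\le\sum_{j=1}^Ke^{-2x_j}e^{-M|y-x_j|/2}\le Cm .
\]
The last step uses that the sum of $e^{-2x_j}$ over one bin is at most $4m$, and that the second factor decays geometrically from bin to bin. This gives \eqref{eq:spread} again.

\paragraph{Small Norm and Large Divergence.}
For regular $x$, \eqref{eq:spread} implies
\begin{equation}\label{eq:norm}
\sum_{i\in L}u_i^2\le\|u\|^2\le\frac{M^2}{(m+Q)^2}\sum_{i\in L}e^{2x_i}q(x_i)^2\le\frac{CM^2\theta^2}m .
\end{equation}
For large $K$ this is at most $M^2\theta/2$.

If $S$ also splits $x$, take $j\in S$ with $x_j\le2$. By \eqref{eq:kernel}, $e^{2x_j}q(x_j)\ge e^{-4}/4$. Then \eqref{eq:spread} with $y=x_j$ gives $Q\ge cm$, and hence $\theta\ge c$. Together with \eqref{eq:crude}, this shows that
\begin{equation}\label{eq:div}
W_S\ge cM^2\,\mathbf 1\{x\text{ is regular and }S\text{ splits }x\}-2M .
\end{equation}

\paragraph{Integration by Parts.}
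Fix the family $(F_S)$, an index $i\in L$, and all coordinates other than $x_i$. The function $x_i\mapsto F_S\,u_i\,f(x_i)$ vanishes at $0$ and $\ell$. It is absolutely continuous between consecutive points $x_j$ with $j\in S$. At each such point $Q$ is continuous, and $u_i$ jumps down by at most $2Me^{-4x_j}/m$. The integral of the derivative of this function equals the sum of its downward jumps.

Let $x^{i\leftarrow j}$ denote $x$ with $x_i$ replaced by $x_j$. Integrating over the other coordinates, summing over $i\in L$ and using Cauchy--Schwarz gives
\[
\E_x[F_SW_S]\le\E_x\big[\|u\|\,|\nabla F_S|_S\big]+\frac{2M}m\sum_{i\notin S}\sum_{j\in S}\E_x\big[f(x_j)e^{-4x_j}F_S(x^{i\leftarrow j})\big].
\]
Now sum over all $S$ with $|S|\le3K/4$, and average over the family. By (i), \eqref{eq:norm} and \eqref{eq:crude}, the first term on the right contributes at most
\[
a\big(CM/\sqrt m+K^{-3}M\sqrt K\big)\le CaM/\sqrt m .
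\]
By (ii), the second contributes at most
\[
\frac{2M}m\,bK^2\int_0^\ell f(t)^2e^{-4t}\,dt=\frac{2M}m\,b\lambda^2\ell=2M^2b\lambda\ell .
\]
Apply \eqref{eq:div} and $\sum_SF_S\le1$ to the left side, divide by $cM^2$, and add the probability that $x$ is irregular. We obtain
\[
\E\sum_{S\text{ splits }x}F_S(x)\le C\Big(\frac a{M\sqrt m}+b\lambda\ell\Big)+\frac CM+K^{-3}.
\]
Finally, $M\sqrt m=\lambda/\sqrt m\ge\lambda/\sqrt{80\log K}$, and the last two terms sum to at most $1/20$ for large $K$.\qed

\subsection{The Proof of Lemma~\ref{lem:typical}}\label{app:typical}

The depths are almost surely distinct, and $\Pr[x_*>1]\le\exp(-K\int_0^1f)\le e^{-\lambda}$. Each depth is at least $\ell-1$ with probability at least $1-e^{-2}>0.8$. By Hoeffding's inequality, at least half of them are, except with probability $e^{-cK}$.

The variables $y_i=e^{x_i}$ have density $\lambda y/K$ on $[1,e^\ell]$. Condition on the index of their minimum and on its value $y_*\le e$. The others then have density at most $2\lambda y/K$ on $(y_*,e^\ell]$. The probability that one of them lies within $K^{-2}$ of $y_*$ is at most $6/K$. Over those that do not, the expected sum of $(y_i-y_*)^{-1}$ is at most
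\[
2\lambda\int_{K^{-2}}^{e^\ell}\Big(1+\frac ev\Big)dv\le C\lambda(e^\ell+\log K)\le C\sqrt{K\lambda}\,\log K,
\]
where we used $\lambda e^{2\ell}=\lambda+2K\le3K$. By Markov's inequality, the sum exceeds $20$ times this bound with probability at most $0.05$. For large $K$, the failure probabilities add up to at most $0.1$.\qed

\end{document}
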